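\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\E{\mathsf{E}}
\def\Prob{\mathsf{P}}
\def\ind{\mathbb{I}}
\def\X{\mathsf{X}}
\def\U{\mathsf{U}}
\def\Z{\mathsf{Z}}
\def\D{\mathsf{D}}
\def\T{\mathcal{T}}
\def\Loss{\mathcal{L}}
\def\Err{\mathcal{E}}
\def\uq{\underline{q}}
\def\uQ{\underline{Q}}
\def\eps{\varepsilon}

\title{Q-learning Has Uniformly Bounded Sample Complexity\\ for Every Finite MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-sample bounds for Q-learning either grow polynomially in $1/(1-\gamma)$, where $\gamma$ is the discount factor, or require the optimal average cost to be the same from every state. Devraj and Meyn sought a sample complexity that is bounded over all $\gamma$, and gave asymptotic evidence under a unichain assumption. We show that Watkins' algorithm has this property for \emph{every} finite Markov decision process. With step-sizes that do not depend on $\gamma$, the greedy policy after $n$ sweeps is within $\widetilde O(\tau n^{-1/6})$ of the optimal cost per step, for every $\gamma\in[0,1]$. Here $\tau$ is a finite transient time of the model, and exploration may be adaptive. We also find the price of discounting. For fixed $\tau$ and $\gamma$ near one, the worst-case loss under the best step-size sequence is $\min\{(1-\gamma)^{-1}n^{-1/2},\,n^{-1/6}\}$, up to logarithmic factors. At $\gamma=1$ we obtain a convergence theorem for multichain average-cost problems. With step-size $n^{-\omega}$, $0<\omega\le1$, it holds for all models if and only if $\omega>2/3$.
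\end{abstract}

\section{Introduction}

Watkins' Q-learning algorithm updates a table, indexed by state-action pairs $z=(x,u)$, through the recursion
\begin{equation}
Q_n(z)=Q_{n-1}(z)+\alpha_n(z)\Bigl[c(z)+\gamma\min_{u'}Q_{n-1}(Y_n(z),u')-Q_{n-1}(z)\Bigr].
\label{e:Q}
\end{equation}
Here $c$ is the cost, $\alpha_n(z)$ is a step-size, and $Y_n(z)$ is a sampled next state. For $\gamma<1$ the iterates converge to the optimal Q-function $Q^*$ in every finite Markov decision process (MDP) \cite{wd,tsi}. Estimating $Q^*$ to accuracy $\eps$ in this way takes about $(1-\gamma)^{-4}\eps^{-2}$ samples per pair in the worst case \cite{li}.

Devraj and Meyn \cite{dm} argued that the dependence on $\gamma$ comes from measuring the wrong error. If the optimal chain has one recurrent class, then $Q^*$ is a large constant plus a bounded function, and the constant does not affect the policy. Their \emph{relative Q-learning} algorithm removes the constant, and its asymptotic covariance is bounded in $\gamma$. Their objective was a bound, uniform in $\gamma$, on the number of samples needed for an $\eps$-optimal policy. The finite-sample statement was left as a conjecture.

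For a general MDP this reasoning fails at the first step. The optimal average cost $\eta$ depends on the state, so the part of $Q^*$ of order $1/(1-\gamma)$ is not a constant. Suppose an action leads to one of two absorbing states, with costs $1$ and $0$, and the first has unknown probability $p$. The Q-value of this action exceeds that of the second state by a known cost plus $\gamma p/(1-\gamma)$. Estimating this difference from $n$ samples gives a variance of order $(1-\gamma)^{-2}/n$. This raises a question:
\begin{center}
\emph{Can the policy be learned uniformly in $\gamma$ when the relative Q-function cannot?}
\end{center}

We show that it can, and that the recursion \eqref{e:Q} needs no modification.

\subsection{Sample complexity bounds}

Let $\phi_n$ be a greedy policy for $Q_n$. Let $\Loss_\gamma(\phi)=(1-\gamma)\|V_\phi-V^*\|_\infty$ be the excess cost per step of a policy $\phi$, understood as the excess average cost when $\gamma=1$. The first two results below hold for every finite MDP. They assume nothing about mixing, communication, or uniqueness of the optimal policy.

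\smallskip\noindent\textbf{1. A uniform bound.}
After $n$ sweeps of the state-action space, with step-sizes independent of $\gamma$,
\begin{equation}
\Loss_\gamma(\phi_n)=\widetilde O(\tau\,n^{-1/6})\qquad\text{for every }\gamma\in[0,1]
\label{e:intro}
\end{equation}
with high probability (Theorem~\ref{t:upper}). The constant $\tau$ is a transient time that does not depend on $\gamma$. No action gap appears, and the pairs may be visited in any adaptive order.

\smallskip\noindent\textbf{2. Convergence.}
Standard diminishing step-sizes also give convergence that is uniform in $\gamma$ (Theorem~\ref{t:conv}). At $\gamma=1$ the iterates, less a linear drift, converge almost surely to a solution of the multichain optimality equation. For almost every cost function, the sample complexity is bounded in $\gamma$ even for the unnormalized criterion $\|V_{\phi_n}-V^*\|_\infty\le\eps$.

\smallskip\noindent\textbf{3. The price of discounting.}
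For fixed $\tau$ and $\gamma$ near one, synchronous Q-learning with the best step-size sequence needs
\[
\widetilde\Theta\Bigl(\frac1{\eps^2}\min\Bigl\{\frac1{(1-\gamma)^2},\ \frac1{\eps^4}\Bigr\}\Bigr)
\]
sweeps to reach $\Loss_\gamma\le\eps$ in the worst case (Theorems~\ref{t:upper} and~\ref{t:lower}). The cost is quadratic in the effective horizon until the horizon reaches $\eps^{-2}$, and then it stops growing.

\subsection{Q-learning and nonexpansive stochastic approximation}

A bound that is uniform in $\gamma$ must cover the average-cost problem, where the Bellman operator is only nonexpansive. Convergence of average-cost Q-learning was proved for unichain models in \cite{abb} and for weakly communicating models in \cite{wys}. Bravo and Cominetti \cite{bc} obtained rates, including the exponent $1/6$ for nonexpansive recursions with bounded noise variance. The closest result to \eqref{e:intro} is \cite{rvi}. It bounds the residual and the policy loss of the synchronous average-cost algorithm in weakly communicating models, and the exponent $1/6$ appears there as well. Faster rates, with constants that depend on further properties of the model, are given in \cite{ccsw,kar}. In all of these results on Q-learning, $\eta$ is constant. To our knowledge, no convergence theorem was available for \eqref{e:Q} at $\gamma=1$ without that property.

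Multichain problems have been treated by other methods. Value iteration with a known model is analyzed in \cite{sf,lr,zc25}. With samples, a model-based method attains the minimax rate $n^{-1/2}$, and some dependence on a transient time is unavoidable \cite{zc24}. One can also obtain a uniform bound by changing the recursion, replacing $\gamma$ with a smaller discount factor \cite{zc24,jiao}. Our subject is what Q-learning itself achieves.

Two earlier ideas are used in the proofs. We subtract an averaged noise process from the iterates, as in \cite{bc}. We then use a continuous-time form of the random-walk bound for averaged iterations \cite{bb,csv,bcp}. That bound is stated in a norm and needs bounded iterates, whereas here the iterates diverge and the noise diverges with them. The new step is to run the random walk along a controlled trajectory. The large noise is confined to pairs at which $\eta$ can change, and a trajectory meets only $\tau$ of these on average.

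\smallskip\noindent\textbf{Organization:}
Section~\ref{s:mdp} introduces the model and the constant $\tau$. Section~\ref{s:q} describes the algorithm and its ODE approximation. The main results are in Section~\ref{s:main}, followed by discussion in Section~\ref{s:disc} and open problems in Section~\ref{s:conc}. The longer proofs are in the Appendix.

\section{Markov Decision Process Model}
\label{s:mdp}

The state space $\X$ and action space $\U$ are finite. Write $\Z=\X\times\U$ and $d=|\Z|$. The cost is $c\colon\Z\to[0,1]$, and $P_z$ is the distribution of the next state from the pair $z$. For $v\colon\X\to\mathbb R$, let $P_zv$ be its mean under $P_z$, and let $Pv$ be the resulting function on $\Z$. For $q\colon\Z\to\mathbb R$, put
\[
\uq(x)=\min_uq(x,u),\qquad \T q=c+\gamma P\uq .
\]
A policy is a map $\phi\colon\X\to\U$, with cost $c_\phi$ and transition matrix $P_\phi$. It is \emph{greedy} for $q$ if it attains the minimum in $\uq$. Ties may be broken arbitrarily. The norm $\|\cdot\|$ is the maximum norm. The symbol $\kappa$ denotes a universal constant that may change from line to line.

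For $\gamma<1$, let $V_\phi=\sum_k\gamma^kP_\phi^kc_\phi$, $V^*=\min_\phi V_\phi$, and $J_\phi=(1-\gamma)V_\phi$. For $\gamma=1$, let $J_\phi$ be the average cost of $\phi$, as a function of the initial state. In both cases,
\[
J^*=\min_\phi J_\phi,\qquad \Loss_\gamma(\phi)=\|J_\phi-J^*\| .
\]

\subsection{The multichain Bellman equation}

Let $\eta\colon\X\to[0,1]$ be the optimal average cost. There are a function $h^\circ$ and a policy $\phi^\circ$ such that, for every $z=(x,u)$,
\begin{equation}
P_z\eta\ge\eta(x),\qquad c(z)+P_zh^\circ\ge\eta(x)+h^\circ(x),
\label{e:acoe}
\end{equation}
with equality in both when $u=\phi^\circ(x)$ \cite[Ch.~9]{put}. Define
\[
\U_0(x)=\{u:P_{(x,u)}\eta=\eta(x)\},\qquad
\check h(x)=\min_{u\in\U_0(x)}h(x,u),\qquad
\T_0h=c-P\eta+P\check h .
\]
The multichain optimality equation for Q-functions is $\T_0h=h$.

Call a pair $z=(x,u)$ \emph{decisive} if $P_z$ charges some $x'$ with $\eta(x')\ne\eta(x)$. Let $\D$ be the set of decisive pairs. Throughout, $\tau\ge1$ is a number such that the following hold for every initial state $x$ and every $N\ge1$:
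\begin{itemize}
\item[\textbf{(T1)}] $\E\sum_{k<N}c(X_k,U_k)\ge N\eta(x)-\tau$ under every non-anticipative input.
\item[\textbf{(T2)}] $\E\sum_{k<N}c(X_k,U_k)\le N\eta(x)+\tau$ under the policy $\phi^\circ$.
\item[\textbf{(T3)}] $\E\sum_{k\ge0}\ind_\D(X_k,U_k)\le\tau$ under every non-anticipative input.
\end{itemize}
Condition (T3) is closely related to the transient and gain-dropping times of \cite{zc24,zc25}. These conditions define a constant and do not restrict the model.

\begin{lemma}
Every finite MDP admits a finite $\tau$. If $\eta$ is constant, one may take $\tau$ to be the larger of $1$ and $\max h^\circ-\min h^\circ$.
\end{lemma}

\begin{proof}
Summing \eqref{e:acoe} along a trajectory gives (T1) and (T2) with the constant $\max h^\circ-\min h^\circ$. The process $\eta(X_k)$ is a submartingale with values in $[0,1]$, so $\E\sum_k(\eta(X_{k+1})-\eta(X_k))^2\le1$. Each visit to $\D$ contributes at least a fixed positive amount in conditional expectation, which gives (T3). If $\eta$ is constant, then $\D$ is empty.
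\end{proof}

By summation by parts, (T1) implies that
\begin{equation}
\sum_kw_k\bigl[\E\,c(X_k,U_k)-\eta(x)\bigr]\ge-\tau
\label{e:abel}
\end{equation}
for all summable weights $1\ge w_0\ge w_1\ge\dots\ge0$. Under $\phi^\circ$ the same sum is at most $\tau$. In particular, $V^*\ge\eta/(1-\gamma)-\tau$ for $\gamma<1$.

\section{Q-learning}
\label{s:q}

\subsection{Tabular algorithms}

We study \eqref{e:Q} with $Q_0=0$, adapted to a filtration $\{\mathcal F_n\}$. The step-size $\alpha_n(z)\in[0,1)$ is $\mathcal F_{n-1}$-measurable, and is zero when $z$ is not updated. When $z$ is updated, $Y_n(z)$ has conditional law $P_z$ given $\mathcal F_{n-1}$. Three choices of step-size are considered.

\smallskip\noindent\textbf{Synchronous:}
Every pair is updated at every iteration, with a common deterministic step-size $\alpha_n$. Subtracting any scalar from all the temporal differences then changes the table only by a constant function. Our statements about policies therefore apply equally to synchronous relative Q-learning \cite{dm} and to the synchronous algorithm of \cite{abb}.

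\smallskip\noindent\textbf{Visit counts:}
One pair $Z_n$ is updated at iteration $n$. At its $k$th visit the step-size is $g/(g+k)$, where $g>0$. This is the step-size of \cite{dm}, shifted so that it is less than one.

\smallskip\noindent\textbf{Elapsed time:}
Fix a deterministic grid $0=t_0<t_1<\cdots$. At iteration $n$, any set of pairs may be selected on the basis of the past. A selected pair receives
\begin{equation}
\alpha_n(z)=1-e^{-(t_n-t_j)},
\label{e:elapsed}
\end{equation}
where $j$ is the previous iteration at which it was updated, or $j=0$ if there is none. If every pair is always selected, this is the synchronous algorithm.

\smallskip
If the MDP is not communicating, repeated visits to all pairs require a simulator or resets.

\subsection{ODE approximation}

For a deterministic grid $\{t_n\}$, define
\[
n(t)=\max\{n:t_n\le t\},\qquad q_t=Q_{n(t)},\qquad
\lambda_t(z)=-\sum_{k\le n(t)}\log(1-\alpha_k(z)).
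\]
We regard $\lambda_t(z)$ as the clock of the pair $z$. A \emph{tolerance} is a positive, deterministic, non-increasing function $a$ for which $e^{t/2}a(t)$ is non-decreasing. It is necessarily continuous. The analysis requires that the clocks agree on an interval $[0,T]$, or on $[0,\infty)$:

\smallskip\noindent\textbf{(S)}\quad
$|\lambda_t(z)-\lambda_r(z)-(t-r)|\le a(r)$ for all $z$ and all $r\le t$ in the interval.

\smallskip
The ODE associated with \eqref{e:Q} is $\frac d{dt}q=\T q-q$. We measure the departure from it by
\begin{equation}
W_t=q_t-y_t,\qquad y_t=\int_0^te^{-(t-r)}\,\T q_r\,dr .
\label{e:W}
\end{equation}
The leading term of $q_t$ is $m_tP\eta$, where
\[
m_t=\int_0^te^{-(1-\gamma)r}\,dr,\qquad \dot m_t=e^{-(1-\gamma)t}=1-(1-\gamma)m_t .
\]
The size of the remainder is recorded by
\[
K_t=1+\sup_{0\le r\le t}\|q_r-m_rP\eta\| .
\]

\begin{lemma}
\label{t:noise}
Fix a tolerance $a$ and $\delta\in(0,1)$. Put
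\[
\ell(t)=\log\frac{4d(1+n(t))^3}{\delta},\qquad
\sigma(t)=\kappa e^{2a(0)}\Bigl[\sqrt{a(t)\ell(t)}+(1+t)a(t)\Bigr].
\]
Outside an event of probability at most $\delta$, condition (S) implies that, for all $z$ and all $t$ in the interval,
\begin{equation}
|W_t(z)|\le\sigma(t)\bigl[K_t+t\,\ind_\D(z)\bigr].
\label{e:noise}
\end{equation}
\end{lemma}

\begin{lemma}
\label{t:growth}
If \eqref{e:noise} holds on $[0,t]$, then
\[
\|q_t-m_tP\eta\|\le2\tau+\tau\sup_{r\le t}r\sigma(r)+\sigma(t)K_t+\int_0^t\sigma(r)K_r\,dr .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{a:ode}. The large noise $r\sigma(r)$ enters Lemma~\ref{t:growth} through its supremum. An estimate in the maximum norm would involve its integral, and would give neither the rate nor the threshold obtained below.

\section{Uniform Bounds for the Greedy Policy}
\label{s:main}

\subsection{The Bellman error}

The upper bounds rest on one deterministic estimate, proved in Appendix~\ref{a:bell}.

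\begin{proposition}
\label{t:key}
Let $\gamma\in[0,1]$, $T\ge2$, $K\ge\tau$ and $\varrho>0$. Suppose that $\|q_t-m_tP\eta\|\le K$ on $[0,T]$, and that
\begin{equation}
|W_t(z)|\le\varrho\,\sqrt{1+T-t}\;\bigl[K/T+\ind_\D(z)\bigr],\qquad T/2\le t\le T,\quad z\in\Z.
\label{e:profile}
\end{equation}
Put $\Err=K\bigl[\varrho\log T+e^{-(1-\gamma)T/32}/\sqrt T\bigr]$. Then:
\begin{itemize}
\item[(i)] $\|\T q_T-q_T-\dot m_TP\eta\|\le\kappa\Err$.
\item[(ii)] $\Loss_\gamma(\phi)\le\kappa\Err$ for every policy $\phi$ that is greedy for $q_T$.
\end{itemize}
\end{proposition}

\subsection{Stability and convergence}

\begin{theorem}[Convergence]
\label{t:conv}
Consider any finite MDP, and either of the following algorithms:
\begin{itemize}
\item[(a)] Synchronous Q-learning with $\alpha_n=(n+1)^{-\omega}$ and $2/3<\omega\le1$. Put $t_n=-\sum_{k\le n}\log(1-\alpha_k)$.
\item[(b)] Q-learning with visit counts and any $g>0$, where $\{Z_n\}$ is a fixed irreducible Markov chain on $\Z$. Put $t_n=g\log(n+1)$.
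\end{itemize}
Then the following hold.
\begin{itemize}
\item[(i)] For each $\eps,\delta>0$ there is an $\bar n$ such that, for every $\gamma\in[0,1]$,
\[
\Prob\{\Loss_\gamma(\phi_n)\le\eps\text{ for all }n\ge\bar n\}\ge1-\delta .
\]
\item[(ii)] If $\gamma=1$, then almost surely $Q_n-t_nP\eta$ converges to a solution of $\T_0h=h$, and $\phi_n$ is average-cost optimal for all large $n$.
\item[(iii)] If $c$ lies outside a finite union of hyperplanes determined by $P$, then (i) holds for $\gamma\in[0,1)$ with $\|V_{\phi_n}-V^*\|$ in place of $\Loss_\gamma(\phi_n)$.
\end{itemize}
Conversely, there is a three-state MDP in which, for $\gamma=1$ and every $0<\omega\le2/3$, synchronous Q-learning satisfies $\liminf_n\Prob\{\phi_n\text{ is not optimal}\}\ge3/32$.
\end{theorem}

In particular, the usual conditions $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$ are not sufficient at $\gamma=1$. Parts (i)--(iii) are proved in Appendix~\ref{a:conv}, and the converse in Appendix~\ref{a:lower}.

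\subsection{Convergence rate}

Condition \eqref{e:profile} allows the noise variance to grow linearly with the time that remains. This suggests step-sizes that decay geometrically, a schedule also used for the last iterate of stochastic gradient descent \cite{ge}. Given a budget of $n$ iterations and a horizon $T\ge2$, define the grid by
\begin{equation}
2+T-t_k=(2+T)\,(1+T/2)^{-k/n},\qquad0\le k\le n,
\label{e:grid}
\end{equation}
so that $t_n=T$. The only assumption on exploration is the following:

\smallskip\noindent\textbf{(C)}\quad Among the first $n$ iterations, any $n_c$ consecutive ones include an update of every pair.

\smallskip
The synchronous algorithm has $n_c=1$. For a Markov chain on $\Z$ with mean hitting times at most $t_{\rm hit}$, (C) holds with probability at least $1-\delta$ for some $n_c=O(t_{\rm hit}\log(dn/\delta))$.

\begin{theorem}[Sample complexity]
\label{t:upper}
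Consider any finite MDP, any $\gamma\in[0,1]$ and any $\delta\in(0,1)$. Let
\[
\ell=\log\bigl(4d(1+n)^3/\delta\bigr),\qquad N=n/(n_c\,\ell).
\]
Suppose that $N\ge\kappa$ and $2\le T\le N^{1/3}/\log N$, and use the step-sizes \eqref{e:elapsed} on the grid \eqref{e:grid}. Outside an event of probability at most $\delta$, condition (C) implies
\begin{equation}
\Loss_\gamma(\phi_n)\le\kappa\,\tau\Bigl[\frac{e^{-(1-\gamma)T/32}}{\sqrt T}+\frac{T\log^{3/2}N}{\sqrt N}\Bigr].
\label{e:main}
\end{equation}
Consequently:
\begin{itemize}
\item[(i)] The choice $T=N^{1/3}/\log N$, which involves neither $\gamma$ nor $\tau$, gives
\[
\Loss_\gamma(\phi_n)\le\kappa\,\tau\,N^{-1/6}\sqrt{\log N}.
\]
\item[(ii)] The choice $T=\min\{N^{1/3}/\log N,\ 16\log N/(1-\gamma)\}$ gives
\[
\Loss_\gamma(\phi_n)\le\kappa\,\tau\,(\log N)^{5/2}\min\Bigl\{\frac1{(1-\gamma)\sqrt N},\ N^{-1/6}\Bigr\}.
\]
\end{itemize}
\end{theorem}

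\begin{proof}
Under \eqref{e:elapsed}, $\lambda_t(z)=t_j$, where $j\le n(t)$ is the latest update of $z$. Condition (C) gives $j\ge n(t)+1-n_c$. By \eqref{e:grid},
\[
0\le t-\lambda_t(z)\le\bigl[(1+T/2)^{n_c/n}-1\bigr](2+T-t)\le a(t):=\frac{2\log N}{N\ell}\,(2+T-t).
\]
This function is a tolerance, and (S) holds on $[0,T]$.

The restriction on $T$ gives $T^2a(0)\ell\le4/\log^2N$. For $N\ge\kappa$, the function $\sigma$ in Lemma~\ref{t:noise} therefore satisfies
\[
\sigma(t)\le\kappa\sqrt{a(t)\ell}\le\frac1{4T}.
\]
Lemma~\ref{t:growth} now gives $K_T\le1+\frac94\tau+\frac38K_T$, so $K_T\le6\tau$. It follows from \eqref{e:noise} that \eqref{e:profile} holds with $K=6\tau$ and $\varrho=\kappa T\sqrt{(\log N)/N}$. Proposition~\ref{t:key}(ii) yields \eqref{e:main}. Parts (i) and (ii) follow by substitution.
\end{proof}

No choice of step-sizes improves the dependence on $n$ and $\gamma$ by more than logarithmic factors, even in the synchronous case.

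\begin{theorem}[Lower bound]
\label{t:lower}
Let $1-10^{-4}\le\gamma\le1$ and $n\ge1$. Consider synchronous Q-learning with any deterministic step-sizes $\alpha_1,\dots,\alpha_n\in(0,1]$. There is an MDP with two actions and $\tau=1$ in which, with probability at least $3/32$,
\[
\Loss_\gamma(\phi_n)\ge\frac1\kappa\,\min\Bigl\{\frac1{(1-\gamma)\sqrt n},\ n^{-1/6}\Bigr\}.
\]
\end{theorem}

\noindent\textbf{Overview of proof:}
Each of two examples offers a choice between leaving a state and staying there at a slightly higher cost. The Q-value of staying lags behind that of leaving, so staying looks better whenever the latter has just risen. If $\Lambda=\sum\alpha_k$ is small, a distant cost is still propagating through the table, and it causes a rise of order $1/\sqrt\Lambda$. If $\Lambda$ is large, the noise at a decisive pair causes a rise of order $m_\Lambda/\sqrt n$. The details are in Appendix~\ref{a:lower}.

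\section{Discussion}
\label{s:disc}

\subsection{Why must the clocks agree?}

For fixed $\gamma<1$, Q-learning converges whatever the relative speeds of the clocks. Uniformity in $\gamma$ is different. Take one state and two actions, with costs $0.6$ and $1$ and clock speeds $2$ and $1$. At $\gamma=1$ the mean dynamics are
\[
\tfrac d{dt}q(1)=2\bigl[0.6+\uq-q(1)\bigr],\qquad \tfrac d{dt}q(2)=1+\uq-q(2).
\]
The solution from zero is $q_t(2)=t$ and $q_t(1)=t+0.1(1-e^{-2t})$. The worse action is greedy at every $t>0$. By continuity, the same is true at any fixed time once $\gamma$ is close enough to one. Related failures without local clocks are studied in \cite{chen,az}. The rule \eqref{e:elapsed} keeps the clocks together without knowledge of the visit frequencies, and without requiring that these frequencies exist.

\subsection{Scope of the bounds}

Theorem~\ref{t:lower} concerns the recursion \eqref{e:Q}, started at zero, and its final greedy policy. Other algorithms attain the rate $n^{-1/2}$ \cite{zc24}. Our upper and lower bounds match for fixed $\tau$. We have not shown that the linear dependence on $\tau$ is the best possible when the step-sizes may use $\tau$.

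The results achieve the objective of \cite{dm} for policies. They do not give the mean-square bound on the table that is conjectured there for unichain models. The example in the Introduction shows that such a bound cannot extend to all MDPs.

\section{Conclusions and Open Problems}
\label{s:conc}

The greedy policy of Q-learning can be learned at a rate that is uniform in the discount factor, in every finite MDP. This holds even when the table diverges modulo constants. What is needed is that the clocks agree and that the step-sizes decay fast enough.

Three questions remain.
\begin{itemize}
\item[(i)] What is the sharp dependence on $\tau$ when the step-sizes are tuned to it?
\item[(ii)] The first example in Theorem~\ref{t:lower} has up to order $n^{1/3}$ states. What is the best rate when $d$ is fixed?
\item[(iii)] Is there an analog for zero-sum games, in which decisive pairs need not be transient?
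\end{itemize}

\appendix
\begin{center}\Large\bf Appendix\end{center}

Throughout, $G,G',G_k,G_k'$ are independent exponential variables with mean one, and $S_k=G_1+\dots+G_k$. They are auxiliary. In any expectation that involves them, the realized path $\{q_t\}$ is held fixed, and $Z_k=(X_k,U_k)$ denotes a fresh trajectory of the MDP. We set $q_t=0$ and $m_t=0$ for $t<0$, and define
\[
F_t=c\,\ind\{t\ge0\}+\gamma P\uq_t,\qquad f_t=\ind\{t\ge0\}+\gamma m_t .
\]
Then for $t\ge0$,
\begin{equation}
q_t=W_t+\E F_{t-G},\qquad m_t=\E f_{t-G},\qquad \dot m_t=f_t-m_t .
\label{e:rep}
\end{equation}
Since $\min_uP_{(x,u)}\eta=\eta(x)$, we also have $\|\uq_t-m_t\eta\|\le\|q_t-m_tP\eta\|$.

\section{ODE Approximation}
\label{a:ode}

\begin{proof}[Proof of Lemma~\ref{t:noise}]
Fix $z$ and omit it from the notation where possible. Unrolling \eqref{e:Q} gives
\[
q_t(z)=\sum_{k\le n(t)}w_k\bigl[\T Q_{k-1}(z)+\xi_k\bigr],\qquad
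w_k=\alpha_ke^{-(\lambda_t-\lambda_{t_k})},
\]
where $\xi_k=\gamma[\uQ_{k-1}(Y_k)-P_z\uQ_{k-1}]$. Condition (S) implies $|\lambda_t-t|\le a(0)$. Letting $r\uparrow t_k$ in (S) gives $\alpha_k\le a(t_k)$.

\emph{The martingale term.}
Let $\beta_k=\alpha_ke^{\lambda_{t_k}}=e^{\lambda_{t_k}}-e^{\lambda_{t_{k-1}}}$. Fix integers $1\le B\le n$. Let $I_k$ be the indicator that (S) holds on $[0,t_k]$ and that $\uQ_{k-1}$ varies by at most $B$ on the support of $P_z$. Both $\beta_k$ and $I_k$ are $\mathcal F_{k-1}$-measurable, and $|\xi_k|I_k\le B$. Since $e^ta(t)$ is non-decreasing and the $\beta_k$ telescope,
\[
\sum_{k\le n}\beta_k^2I_k\le\max_{k\le n}(\beta_kI_k)\sum_{k\le n}\beta_kI_k\le e^{2a(0)+2t_n}a(t_n).
\]
The Azuma--Hoeffding inequality gives, except with probability $2e^{-\ell(t_n)}$,
\[
\Bigl|\sum_{k\le n}\beta_kI_k\xi_k\Bigr|\le Be^{a(0)+t_n}\sqrt{2a(t_n)\ell(t_n)} .
\]
These probabilities sum to less than $\delta$ over all $(z,n,B)$.

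Suppose that all these bounds hold, together with (S), and let $n=n(t)$. For $k\le n$, the variation of $\uQ_{k-1}$ on the support of $P_z$ is at most $2(K_t-1)+t\ind_\D(z)$. This is because $\eta$ is constant on that support when $z\notin\D$. The variation is also at most $n$, since $0\le Q_k\le k$. Hence some $B\le2K_t+t\ind_\D(z)$ has $I_k=1$ for all $k\le n$, and
\[
\Bigl|\sum_kw_k\xi_k\Bigr|\le e^{2a(0)}\bigl[2K_t+t\ind_\D(z)\bigr]\sqrt{2a(t)\ell(t)} .
\]

\emph{The drift term.}
Let $R=\min\{r\ge0:\lambda_t-\lambda_r\le G\}$ and $R'=(t-G)^+$. Then $\Prob\{R=t_k\}=w_k$ for $k\ge1$, and $\Prob\{R=0\}=e^{-\lambda_t}$. Writing $q_{R-}$ for the left limit,
\begin{equation}
\sum_kw_k\T Q_{k-1}(z)-y_t(z)=c(z)\bigl(e^{-t}-e^{-\lambda_t}\bigr)+\gamma P_z\,\E\bigl[\uq_{R-}-\uq_{R'}\bigr].
\label{e:drift}
\end{equation}
The first term is at most $e^{a(0)}a(0)e^{-t}\le e^{a(0)}a(t)$ in absolute value.

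Applying (S) at $r=R$ gives $R'\le R+a(R)$. If $R>0$, letting $r\uparrow R$ gives $R\le R'+a(R)$. Thus $|R-R'|\le a(R)$. Every temporal difference up to time $t$ is bounded by $t+K_t$, so (S) also gives
\[
\|q_s-q_r\|\le(t+K_t)(s-r+a(r)),\qquad0\le r\le s\le t.
\]
Therefore $\|q_{R-}-q_{R'}\|\le2(t+K_t)\,a(R\wedge R')$. Since $R\wedge R'\ge t-G-a(0)$,
\[
\E\,a(R\wedge R')\le a(t)\,\E e^{(G+a(0))/2}=2e^{a(0)/2}a(t).
\]
So \eqref{e:drift} is at most $5e^{a(0)}(1+t)K_t\,a(t)$ in absolute value. Adding the two estimates proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{t:growth}]
Let $\nu=\max\{k:S_k\le t\}$ and $Z_0=z$. Iterating \eqref{e:rep} gives
\[
q_t(z)\le\E\Bigl[\sum_{k<\nu}\gamma^kc(Z_k)+\sum_{k\le\nu}\gamma^kW_{t-S_k}(Z_k)\Bigr]
\]
when $U_k=\phi^\circ(X_k)$ for $k\ge1$. Equality holds if instead $U_k$ is greedy for $q_{t-S_k}$. Conditionally on $\{S_k\}$, each of these inputs is non-anticipative.

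Apply \eqref{e:abel} and its counterpart for $\phi^\circ$, starting from $X_1$. Since $\E\sum_{k<\nu}\gamma^k=m_t$ and $|c(z)-P_z\eta|\le1$, the expected cost term is at most $m_tP_z\eta+\tau+1$ for the first input. It is at least $m_tP_z\eta-\tau-1$ for the second.

For either input, the $S_k$ with $k\ge1$ form a unit Poisson process. So \eqref{e:noise} and (T3) give
\begin{equation}
\E\sum_{k\le\nu}|W_{t-S_k}(Z_k)|\le\sigma(t)K_t+\int_0^t\sigma(r)K_r\,dr+\tau\sup_{r\le t}r\sigma(r).
\label{e:accum}
\end{equation}
The lemma follows because $\tau\ge1$.
\end{proof}

\section{Bellman Error and Policy Loss}
\label{a:bell}

We prove Proposition~\ref{t:key}. Write $\theta=(1-\gamma)T$, so that $\dot m_T=e^{-\theta}$.

\smallskip\noindent\emph{Step 1: greedy actions barely increase $\eta$.}
Let $z=(x,u)$ be greedy for $q_s$, with $T/2\le s\le T$. Then
\[
m_sP_z\eta-K\le q_s(z)=\uq_s(x)\le m_s\eta(x)+K .
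\]
Concavity gives $m_s\ge m_T/2$, so $0\le P_z\eta-\eta(x)\le(4K/m_T)\ind_\D(z)$. By (T3), along any trajectory that uses only such actions, the total expected increase in $\eta$ lies in $[0,\Gamma]$, where $\Gamma=\min\{1,4K\tau/m_T\}$. Using $\Gamma\le\sqrt\Gamma$, $\tau\le K$ and $m_T\ge T\dot m_T$,
\begin{equation}
\dot m_T\Gamma\le2K\sqrt{\dot m_T/T}\le2\Err .
\label{e:Gamma}
\end{equation}

\smallskip\noindent\emph{Step 2: a coupling of two times.}
For $r>s\ge0$, the lack of memory of $G$ gives
\begin{equation}
\E F_{r-G}-\E F_{s-G}=\E\bigl[\ind\{r-G>s\}\,(F_{r-G}-F_{s-G'})\bigr],
\label{e:couple}
\end{equation}
and the same identity holds for $f$. Define
\[
r_0=T,\quad s_0=T-G_0',\qquad r_k=r_{k-1}-G_k,\quad s_k=s_{k-1}-G_k' .
\]
We call these variables the \emph{times}. Let $A_k$ be the event that $r_j>s_{j-1}$ for all $1\le j\le k$. Let $\nu=\min\{k:s_k<T/2\}$, which is Poisson with mean $T/2$.

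The difference $r_j-s_{j-1}=\sum_{i\le j}(G'_{i-1}-G_i)$ is a random walk with symmetric, continuous increments. By Sparre Andersen's theorem \cite[Ch.~XII]{fel},
\[
\Prob(A_k)=\tbinom{2k}k4^{-k}\le(1+k)^{-1/2}.
\]
Let $\zeta=\sup\{T-s_k:A_k\text{ occurs}\}$. For $w\ge2$, put $j=\lfloor w/2\rfloor$. If $A_j$ fails, then $\zeta\le T-s_{j-1}$, which is a sum of $j$ exponentials. By Chebyshev's inequality this sum exceeds $w$ with probability at most $2/w$. Hence
\begin{equation}
\Prob\{\zeta>w\}\le3/\sqrt w\qquad\text{for all }w>0 .
\label{e:zeta}
\end{equation}

\smallskip\noindent\emph{Step 3: a representation of the Bellman error.}
By \eqref{e:rep},
\[
\T q_T-q_T=\E[F_{r_0}-F_{s_0}]-W_T,\qquad \|W_T\|\le\kappa\Err .
\]
Let $Z_0=z$, and choose $U_{k+1}$ greedy for $q_{s_k}$ at the state $X_{k+1}$. Then
\[
(\uq_{r_k}-\uq_{s_k})(X_{k+1})\le(q_{r_k}-q_{s_k})(Z_{k+1}).
\]
On $A_k\cap\{k<\nu\}$ we have $r_k>s_k\ge T/2$, so $F_{r_k}-F_{s_k}=\gamma P(\uq_{r_k}-\uq_{s_k})$. Apply \eqref{e:rep} and \eqref{e:couple}, and iterate up to the stopping time $\nu$. All terms are bounded and $\nu$ is integrable, so
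\begin{equation}
\begin{aligned}
\E[F_{r_0}-F_{s_0}](z)\le{}&\E\sum_{k<\nu}\gamma^{k+1}\ind_{A_k}[W_{r_k}-W_{s_k}](Z_{k+1})\\
&+\E\bigl[\gamma^\nu\ind_{A_\nu}[F_{r_\nu}-F_{s_\nu}](Z_\nu)\bigr].
\end{aligned}
\label{e:unroll}
\end{equation}
If $U_{k+1}$ is instead greedy for $q_{r_k}$, the same argument gives the reverse inequality. Conditionally on the times, each input is non-anticipative, and it uses only the actions of Step~1 at steps $1,\dots,\nu$. The next two steps apply to both inputs.

\smallskip\noindent\emph{Step 4: the noise term.}
Condition on the times and use \eqref{e:profile} and (T3). The first term on the right of \eqref{e:unroll} is bounded in absolute value by
\[
2\varrho\,\frac KT\sqrt{1+T}\;\E\sum_{k<\nu}\ind_{A_k}+2\varrho\,\tau\,\E\sqrt{1+\min(\zeta,T)} .
\]
The first expectation is at most $\sum_{k\le T}(1+k)^{-1/2}+\E(\nu-T)^+\le\kappa\sqrt T$. The second is at most $\kappa\log T$, by integrating \eqref{e:zeta}. The total is at most $\kappa\Err$.

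\smallskip\noindent\emph{Step 5: the terminal term.}
For all $t\le T$ we have $\|F_t-f_tP\eta\|\le K+1$. Let
\[
M_k=\gamma^k\ind_{A_k}(f_{r_k}-f_{s_k})\ge0 .
\]
The last term in \eqref{e:unroll} differs from $\E[M_\nu P_{Z_\nu}\eta]$ by at most $2(K+1)\E[\gamma^\nu\ind_{A_\nu}]$. On $A_\nu$ we have $\zeta>T/2$. By \eqref{e:zeta} and the Poisson bound $\Prob\{\nu<T/4\}\le e^{-T/16}$,
\[
\E[\gamma^\nu\ind_{A_\nu}]\le\gamma^{T/4}\,\frac{3\sqrt2}{\sqrt T}+e^{-T/16}\le\kappa\,\frac{e^{-\theta/32}}{\sqrt T}.
\]
By \eqref{e:couple} for $f$, the process $M_{k\wedge\nu}$ is a bounded martingale. Thus $\E M_\nu=f_T-m_T=\dot m_T$. The variable $M_\nu$ depends only on the times. By Step~1, the conditional mean of $P_{Z_\nu}\eta$ given the times lies in $[P_z\eta,P_z\eta+\Gamma]$. Hence, by \eqref{e:Gamma},
\[
\bigl|\E[M_\nu P_{Z_\nu}\eta]-\dot m_TP_z\eta\bigr|\le\dot m_T\Gamma\le2\Err .
\]
This proves (i).

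\smallskip\noindent\emph{Step 6: the cost of the greedy policy.}
Let $v=\uq_T$, and let $\phi$ be greedy for $q_T$. Part (i) gives
\[
c_\phi+\gamma P_\phi v-v\le\dot m_TP_\phi\eta+\kappa\Err .
\]
Step~1 gives $\dot m_TP_\phi^k\eta\le\dot m_T\eta+2\Err$ for every $k$. Apply $(1-\gamma)\sum_k\gamma^kP_\phi^k$ to the displayed inequality, or the Ces\`aro limit of $P_\phi^k$ when $\gamma=1$. This yields
\begin{equation}
J_\phi\le(1-\gamma)v+\dot m_T\eta+\kappa\Err .
\label{e:J}
\end{equation}
For $\gamma=1$ this is (ii).

\smallskip\noindent\emph{Step 7: comparison with $J^*$ when $\gamma<1$.}
It remains to bound $\Delta=(1-\gamma)v+\dot m_T\eta-J^*$ from above. We do so in two ways. First, $v\le m_T\eta+K$ and $V^*\ge\eta/(1-\gamma)-\tau$ give
\[
\Delta\le2K\theta/T .
\]

Second, the same inequalities at time $t$ give $\uq_t-V^*\le2K$ for all $t\le T$. If $z=(x,u)$ is optimal for the discount factor $\gamma$ and $t\ge0$, then \eqref{e:rep} and $c\ge0$ give
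\[
(\uq_t-V^*)(x)\le W_t(z)+\gamma\,\E P_z(\uq_{t-G}-V^*).
\]
Iterate this along an optimal policy until $\nu'=\min\{k:S_k>T/2\}$. The trajectory is independent of $\{S_k\}$. Moreover, $\E\sqrt{1+S_k}\le\sqrt{1+k}$ and $\E\gamma^{\nu'}\le e^{-\theta/2}$. Therefore
\[
(1-\gamma)(v-V^*)\le\varrho\,\frac KT\sqrt{1+T}+\varrho\sum_k(1-\gamma)\gamma^k\sqrt{1+k}\;\Prob\{Z_k\in\D\}+\frac{2K\theta e^{-\theta/2}}T .
\]
Since $(1-\gamma)\gamma^k\le1/(1+k)$, the sum is at most $\tau$. So $\Delta\le e^{-\theta}+\kappa\Err$.

The minimum of two positive numbers is at most their geometric mean. Combining the two bounds,
\[
\Delta\le\sqrt{2K\theta e^{-\theta}/T}+\kappa\Err\le\kappa\Err .
\]
With \eqref{e:J}, this proves (ii). \qed

\section{Convergence Analysis}
\label{a:conv}

We prove Theorem~\ref{t:conv}(i)--(iii).

\smallskip\noindent\emph{The clocks.}
In case (a), $0\le t-\lambda_t(z)\le t_{n(t)+1}-t_{n(t)}=O((1+t)^{-p})$. For $\omega<1$ this holds with $p=\omega/(1-\omega)>2$, and $\log n(t)=O(\log t)$. For $\omega=1$ it holds with $p=4$, and $\log n(t)=O(t)$.

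In case (b), let $\varpi$ be the invariant distribution. The number of visits to $z$ in $k$ iterations is $k\varpi(z)+O(k^{2/3})$ almost surely. Also, $\sum_{j\le k}\log(1+g/j)=g\log k+\text{const}+O(1/k)$. Hence $\lambda_t(z)-t$ converges at rate $O(e^{-t/(3g)})$. We take $p=4$, and note that $\log n(t)=O(t)$.

Fix $\delta$. In every case there is a constant $A$ such that, with probability at least $1-\delta/2$, (S) holds on $[0,\infty)$ with the tolerance $a(t)=A(2p+t)^{-p}$. Lemma~\ref{t:noise} then gives an event $\Omega_\gamma$, of probability at least $1-\delta$, on which \eqref{e:noise} holds for all $t$ with
\[
\sigma(t)\le\sigma_0(1+t)^{-1-\iota}.
\]
The constants $\sigma_0,\iota>0$ do not depend on $\gamma$. We work on $\Omega_\gamma$.

\smallskip\noindent\emph{Proof of (i).}
Choose $s$ so that $\sup_{t\ge s}\sigma(t)+\int_s^\infty\sigma\le1/2$. We have $K_s\le1+n(s)+s$. Lemma~\ref{t:growth} gives, for $t\ge s$,
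\[
K_t\le K_s+2\tau+\tau\sigma_0+K_s\sigma_0s+K_t/2 .
\]
So $\sup_tK_t\le K$ for a deterministic $K\ge\tau$ that does not depend on $\gamma$. Condition \eqref{e:profile} holds for each $T\ge2$ with $\varrho=2\sigma_0(T/2)^{-\iota}$. Thus $\Err\to0$ as $T\to\infty$, uniformly in $\gamma$. Proposition~\ref{t:key}(ii) gives (i).

\smallskip\noindent\emph{Limit points.}
Let $h_t=q_t-m_tP\eta$, so that $\|h_t\|\le K$. The positive values of $P_z\eta-\eta(x)$ are bounded away from zero. So once $m_t$ exceeds a fixed threshold, all greedy actions lie in $\U_0$, and $\uq_t=m_t\eta+\check h_t$. Then
\begin{equation}
\T q_t-q_t-\dot m_tP\eta=\T_0h_t-h_t-(1-\gamma)P\check h_t .
\label{e:T0}
\end{equation}
By Proposition~\ref{t:key}(i), every limit point of $h_t$, as $t\to\infty$ and $\gamma\to1$, solves $\T_0h=h$. The sample path in $\Omega_\gamma$ may vary along the sequence.

\smallskip\noindent\emph{Proof of (ii).}
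Let $\gamma=1$, fix a sample path, and let $\bar h$ be a limit point of $h_t$. For large $s$ and $t\ge s$, equations \eqref{e:W} and \eqref{e:T0} give
\[
h_t-\bar h=W_t+e^{-(t-s)}(h_s-W_s-\bar h)+\int_s^te^{-(t-r)}(\T_0h_r-\T_0\bar h)\,dr .
\]
The difference in the integrand is bounded in absolute value by $P\max_u|h_r-\bar h|(\cdot,u)$. Iterate along the maximizing actions and estimate the noise as in \eqref{e:accum}. This gives
\[
\|h_t-\bar h\|\le\|h_s-\bar h\|+\|W_s\|+K\sup_{r\ge s}\sigma(r)+K\int_s^\infty\sigma+\tau\sup_{r\ge s}r\sigma(r).
\]
The right side tends to zero along a sequence of values of $s$, so $h_t\to\bar h$. There are finitely many policies and $\Loss_1(\phi_n)\to0$, so $\phi_n$ is eventually optimal. Since $\delta$ is arbitrary, both statements hold almost surely.

\smallskip\noindent\emph{Proof of (iii).}
Let $\Pi_\phi$ be the Ces\`aro limit of $P_\phi^k$, and put $\eta_\phi=\Pi_\phi c_\phi$. Let the bias $b_\phi$ be the Ces\`aro sum of $\sum_kP_\phi^k(c_\phi-\eta_\phi)$. We use the standard relations \cite[Chs.~8 and~10]{put}
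\[
c_\phi=\eta_\phi+(I-P_\phi)b_\phi,\qquad V_\phi=\frac{\eta_\phi}{1-\gamma}+b_\phi+o(1)\quad\text{as }\gamma\uparrow1 .
\]
We also use the existence of a policy $\phi^\star$ that is optimal for all $\gamma$ near one.

The maps $c\mapsto\eta_\phi$ and $c\mapsto(\eta_\phi,b_\phi)$ are linear. If $\Pi_\phi\ne\Pi_{\phi'}$, the first maps differ, as one sees from costs that do not depend on the action. If $\phi\ne\phi'$, the second maps differ, because they determine $c_\phi$ and $c_{\phi'}$. So, for $c$ outside a finite union of hyperplanes,
\[
\eta_\phi=\eta_{\phi'}\ \Rightarrow\ \Pi_\phi=\Pi_{\phi'},\qquad
(\eta_\phi,b_\phi)=(\eta_{\phi'},b_{\phi'})\ \Rightarrow\ \phi=\phi' .
\]

Fix such a $c$. Suppose that $\T_0h=h$, and that $\phi$ attains the minimum in $v=\check h$. Both $\phi$ and $\phi^\star$ take values in $\U_0$, and
\[
v=c_\phi-\eta+P_\phi v,\qquad v\le c_{\phi^\star}-\eta+P_{\phi^\star}v .
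\]
Applying $\Pi_\phi$ to the equality gives $\eta_\phi=\eta$, so $\Pi_\phi=\Pi_{\phi^\star}=:\Pi$. Iterating both relations and averaging gives
\[
b_\phi=v-\Pi v\le b_{\phi^\star}.
\]
Optimality of $\phi^\star$ gives the reverse inequality. Hence $\phi=\phi^\star$.

By compactness and the statement on limit points, there are $T_1<\infty$ and $\gamma_1<1$ with the following property. On $\Omega_\gamma$, for $\gamma\ge\gamma_1$ and $t\ge T_1$, the only greedy policy for $q_t$ is $\phi^\star$. Increase $\gamma_1$ so that $\phi^\star$ is optimal on $[\gamma_1,1)$. The loss is then zero for these $\gamma$. For $\gamma<\gamma_1$, apply (i) with accuracy $(1-\gamma_1)\eps$. \qed

\section{Lower Bounds}
\label{a:lower}

Let $\epsilon_1,\dots,\epsilon_n$ be independent Bernoulli variables with means $\alpha_1,\dots,\alpha_n$, and put $\nu_j=\sum_{j<k\le n}\epsilon_k$. Define a positive linear operator on sequences by
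\[
(\mathcal Av)_0=0,\qquad(\mathcal Av)_k=(1-\alpha_k)(\mathcal Av)_{k-1}+\alpha_kv_{k-1}.
\]
Conditioning on the position of the $i$th last success gives
\begin{equation}
(\mathcal A^iv)_n=\sum_k\alpha_k\Prob\{\nu_k=i-1\}\,v_{k-1},\qquad
\sum_{k>j}\alpha_k\Prob\{\nu_k=i-1\}=\Prob\{\nu_j\ge i\}.
\label{e:filter}
\end{equation}

In both examples one state offers the actions \emph{go} and \emph{stay}. The second is a self-loop with cost $c_s$. At every other state the two actions are identical and deterministic. Since the minimum over actions is at most $Q^{\rm go}$,
\begin{equation}
Q^{\rm stay}\le\mathcal A(c_s+\gamma Q^{\rm go}).
\label{e:stay}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $H=\min\{n^{1/3},1/(1-\gamma)\}\ge1$ and $\Lambda=\sum_k\alpha_k$. We must produce a loss of at least $H/(\kappa\sqrt n)$.

\emph{Case 1: $\Lambda\le4H$.}
There is an integer $1\le L\le10H$ such that
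\[
p:=\Prob\{\nu_0=L\mid\nu_0\ge1\}\ge\frac1{20\sqrt H}.
\]
If $\Lambda\le4$, this follows from Markov's inequality, because the conditional mean of $\nu_0$ is at most $5$. If $\Lambda>4$, Chebyshev's inequality puts mass at least $3/4$ on $\{|\nu_0-\Lambda|<2\sqrt\Lambda\}$. That range contains at most $5\sqrt\Lambda$ integers, all in $[1,2\Lambda]$.

Take the states $0,1,\dots,L$. State $0$ is absorbing, and \emph{go} leads from $j$ to $j-1$. The step from $1$ to $0$ costs $1$, and the other steps cost nothing. At state $L$, \emph{stay} costs $c_s=\gamma^{L-1}p/2$. Here $\eta=0$ and $\tau=1$. By \eqref{e:filter} and \eqref{e:stay},
\[
Q_n^{\rm go}=\gamma^{L-1}\Prob\{\nu_0\ge L\},\qquad
Q_n^{\rm stay}\le\tfrac12\gamma^{L-1}\Prob\{\nu_0=L\}+\gamma^L\Prob\{\nu_0\ge L+1\}.
\]
So \emph{stay} is the only greedy action at $L$. Its loss is at least $\gamma^{L-1}[p/2-(1-\gamma)]$. We have $\gamma^{L-1}\ge4^{-10}$ and $1-\gamma\le\sqrt{(1-\gamma)/H}\le1/(100\sqrt H)$. The loss is therefore at least $1/(\kappa\sqrt H)\ge H/(\kappa\sqrt n)$.

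\emph{Case 2: $\Lambda>4H$.}
Take two absorbing states with costs $1$ and $0$, and a third state that offers the choice. The action \emph{go} costs $1/2$ and leads to each absorbing state with probability $1/2$. The action \emph{stay} costs $1/2+\Delta$, where $0<\Delta\le1/2$, so its loss is $\Delta$. Only one pair is decisive, and it is visited at most once. Thus $\tau=1$.

Let $\mu=\mathcal A(1+\gamma\mu)$ be the Q-value of the absorbing state with cost $1$. Then
\[
Q^{\rm go}=\mu/2+\mathcal A\chi,\qquad \chi_{k-1}=\gamma\mu_{k-1}\xi_k/2,
\]
where the $\xi_k$ are independent fair signs. By \eqref{e:stay}, $Q^{\rm stay}\le\mu/2+\Delta+\gamma\mathcal A^2\chi$. Hence
\[
Q_n^{\rm go}-Q_n^{\rm stay}\ge\sum_kw_k\xi_k-\Delta,\qquad
w_k=\frac\gamma2\,\mu_{k-1}\alpha_k\bigl[\Prob\{\nu_k=0\}-\gamma\Prob\{\nu_k=1\}\bigr].
\]

Let $j$ be the largest index with $\sum_{k>j}\alpha_k\ge1/2$, and put $s=\sum_{k>j+1}\alpha_k<1/2$. Then $\Prob\{\nu_{j+1}=0\}\ge1/2$ and $\Prob\{\nu_{j+1}=1\}\ge s/2$. It follows that
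\[
\Prob\{\nu_j=1\}\ge\tfrac12\bigl[\alpha_{j+1}+(1-\alpha_{j+1})s\bigr]\ge\tfrac18 .
\]
The sequence $\mu$ is non-decreasing, so \eqref{e:filter} gives
\[
\sum_{k>j}|w_k|\ge\frac\gamma2\,\mu_j\bigl[\Prob\{\nu_j\ge1\}-\gamma\Prob\{\nu_j\ge2\}\bigr]\ge\frac{\mu_j}{32}.
\]
By the Cauchy--Schwarz inequality, $\|w\|_2\ge\mu_j/(32\sqrt{n-j})$. The sum $\sum_kw_k\xi_k$ is symmetric, and its fourth moment is at most $3\|w\|_2^4$. By the Paley--Zygmund inequality it exceeds $\|w\|_2/2$ with probability at least $3/32$. So with at least that probability, \emph{stay} is the only greedy action, provided that
\begin{equation}
\Delta\le\frac{\mu_j}{64\sqrt{n-j}} .
\label{e:gap}
\end{equation}

Finally, let $\Lambda_j=\sum_{k\le j}\alpha_k\ge\Lambda-3/2\ge H$. For $\gamma=1$ we have $\mu_j=\Lambda_j$. For $\gamma<1$ we have $1-(1-\gamma)\mu_j\le e^{-(1-\gamma)\Lambda_j}$. In both cases $\mu_j\ge m_H\ge H/e$. Taking $\Delta=H/(64e\sqrt n)$ completes the proof.
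\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{t:conv}]
Use the model of Case~2 with $\gamma=1$ and $\Delta=1/128$. For $\alpha_k=(k+1)^{-\omega}$ and large $n$, the index $j$ satisfies
\[
n-j\le1+(n+1)^\omega,\qquad \mu_j\ge n(n+1)^{-\omega}-3/2 .
\]
If $\omega\le2/3$, then \eqref{e:gap} holds for all large $n$.
\end{proof}

\end{document}
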